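# Sharp Thresholds for the Positive Definiteness of the Optimal Linear Shrinkage Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal linear shrinkage estimator of Bodnar, Gupta and Parolya admits any nonrandom positive definite target and leaves its intensities unconstrained. We determine for which targets it stays positive definite. The data are linear transforms of i.i.d. variables with $4+\varepsilon$ moments, and $p/n\to c\in(0,\infty)$. Apart from a degenerate boundary case, we find the exact asymptotic worst-case probability of failure for an arbitrary target, together with a least favourable population covariance matrix. For targets with finitely many factors and a well-conditioned remainder, failure begins when the total factor variance reaches an explicit multiple of $p^{5/6}$. With one factor the worst-case probability jumps there from zero to one, although Frobenius optimality in probability persists up to order $o(p)$. For normal data we obtain sharp almost sure thresholds for one-factor targets and for targets without dominant eigenvalues.

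## 1. Introduction

An estimate of a large covariance matrix is usually inverted or used as the objective of a quadratic program. It therefore has to be positive definite as well as accurate. When the dimension $p$ is comparable to the sample size $n$, the standard way to obtain both properties is to shrink the sample covariance matrix towards a target.

Ledoit and Wolf (2004) did this for the identity target, with an intensity truncated to $[0,1]$. Bodnar, Gupta and Parolya (2014), henceforth BGP, constructed the optimal linear shrinkage estimator (OLSE) for an arbitrary positive definite target. Their optimality result assumes $4+\varepsilon$ moments and population eigenvalues of order at most $\sqrt p$, a condition which they motivate by factor models. They emphasize that the OLSE is unconstrained and recommend it as invertible and usable when $p>n$.

Estimated intensities are known to leave $[0,1]$ occasionally in finite samples (see, e.g., Schäfer and Strimmer (2005)). Later work has treated other targets and distributions (Touloumis (2015), Ollila and Raninen (2019)) and higher-order shrinkage (Bodnar, Derumigny and Parolya (2026)). The results closest to ours concern the identity target. There the intensity is a function of John's sphericity statistic, whose null limit was found by Ledoit and Wolf (2002) and Wang and Yao (2013). We know of no earlier result on the probability that the OLSE is indefinite.

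This probability need not vanish. Suppose that all variances equal one, all correlations equal $\rho$, and the target is the *true* covariance matrix. If $\rho>1/(1+\sqrt c)$, then a positive fraction of the eigenvalues of the OLSE is negative with probability tending to one. This example has an eigenvalue of order $p$, but failure also occurs under the assumptions of BGP, even for standard normal data.

In this paper we solve the problem for a general target $\Sigma_0$. The answer is governed by the scale

$$
\tau_*=\Big(\tfrac{27}{4}\,n\,\lambda_{\min}(\Sigma_0)^2\,(\operatorname{tr}\Sigma_0)^4\Big)^{1/6}. \tag{1.1}
$$

A factor target with a well-conditioned remainder is safe for every population if its total factor variance stays below $\tau_*$ by a fixed proportion, and it is unsafe if that variance stays above $\tau_*$ by a fixed proportion. The threshold has order $p^{5/6}$, and its constant does not depend on the distribution of the data.

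Section 2 contains the model and the known results that we use. Section 3 treats general targets, Section 4 factor targets, and Section 5 almost sure behavior. Section 6 is a summary. The proofs are collected in the Appendix.

## 2. Preliminary results and assumptions

The dependence of matrices on $n$ is suppressed. Our notation is as follows.

- $\langle M,N\rangle=\operatorname{tr}(MN)$ for symmetric matrices. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$.
- $X$ is a $p\times n$ matrix with columns $x_j$. The observations are $y_j=\Sigma^{1/2}x_j$, and $x,y$ denote generic copies.
- $S=n^{-1}\sum_j y_jy_j'$ and $W=n^{-1}XX'$.
- $A=\Sigma_0/\|\Sigma_0\|_F$ has eigenvalues $a_1\ge\dots\ge a_p$, and $u$ is a unit eigenvector for $a_p$.

Three assumptions are in force throughout.

**(H1)** $p/n\to c\in(0,\infty)$.

**(H2)** The entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and a finite moment of order $4+\varepsilon$. We put $\gamma=\mathbb E X_{11}^4-3$.

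**(H3)** $\Sigma$ and $\Sigma_0$ are nonrandom and positive definite.

Put $D=\|S\|_F^2-\langle S,A\rangle^2$ and $Q=nD-(\operatorname{tr}S)^2$. The estimator (4.2)–(4.4) of BGP is

$$
\widehat\Sigma=\hat\alpha S+(1-\hat\alpha)\langle S,A\rangle A,\qquad \hat\alpha=\frac{Q}{nD}. \tag{2.1}
$$

It is unchanged when $\Sigma_0$ is rescaled, so their bound on $\operatorname{tr}\Sigma_0$ is no restriction. We say that the OLSE *fails* if it is undefined or not positive definite. Our object is

$$
\pi_n=\sup_{\Sigma}\ \mathbb P_\Sigma(\text{the OLSE fails}),
$$

where the supremum is over all positive definite $p\times p$ matrices.

**Theorem 2.1 (known results).**

(a) *[Bai and Silverstein (2010), Lemma B.26] For $q=2+\min(\varepsilon/2,1)$ and symmetric $F$, we have $\mathbb E|x'Fx-\operatorname{tr}F|^q\le C\|F\|_F^q$.*

(b) *[Bai and Silverstein (2010), Chapters 3 and 5] In probability, the spectral distribution of $W$ tends to the Marčenko–Pastur law $\mathrm{MP}_c$, and $\|W\|\to(1+\sqrt c)^2$. For normal entries, $\mathbb P(\|X\|>\sqrt p+2\sqrt n)\le e^{-n/2}$ [Davidson and Szarek (2001)].*

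(c) *[Anderson (1955)] If $\Gamma$ is a centered Gaussian matrix and $B$ is nonrandom, then $\mathbb P(\|B+\Gamma\|_F\le z)\le\mathbb P(\|\Gamma\|_F\le z)$.*

(d) *[Janson (1997), Theorem 6.7] A polynomial $F$ of degree at most four in Gaussian variables satisfies $\mathbb P(|F|>z\|F\|_{L^2})\le e^{-c_0\sqrt z}$ for $z\ge2$, with a universal $c_0>0$.*

(e) *[Special case of Schulte and Thäle (2016)] Let $F_n$ lie in the fourth Wiener chaos, with variance one and $\mathbb EF_n^4-3=O(n^{-\delta})$ for some $\delta>0$. If $z_n\to\infty$ and $z_n=O(\log n)$, then $\log\mathbb P(F_n\le-z_n)\sim-z_n^2/2$.*

## 3. Probability of failure for a general target

In this section we find the limit of $\pi_n$. With $\tau_*$ from (1.1), define

$$
h_n=\frac{\tau_*^2}{\|\Sigma_0\|_F^2},\qquad \Sigma_*=\Sigma_0+\frac{\tau_*}{\sqrt{3n}}\,uu'.
$$

Let $\Gamma$ be a centered Gaussian symmetric matrix with the same covariances as $yy'-(y'Ay)A$, where $y=A^{1/2}x$. Put

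$$
\xi_n=\|\Gamma\|_F^2-(\operatorname{tr}A)^2 .
$$

This sequence is bounded in $L^2$ by Lemma 7.1. Hence the convergence assumptions of the next two theorems can always be met by passing to a subsequence.

**Theorem 3.1.** *Assume (H1)–(H3). Let $h_n\to h\in[0,\infty]$, and let $\xi_n\to\xi$ in distribution. Then*

$$
\mathbb P(\xi<-h)\le\liminf\mathbb P_{\Sigma_*}(u'\widehat\Sigma u<0)\le\limsup\pi_n\le\mathbb P(\xi\le-h). \tag{3.1}
$$

*The variable $\xi$ is either constant or has no atoms. Consequently, unless $\xi\equiv-h$,*

$$
\pi_n\longrightarrow\mathbb P(\xi<-h),
$$

*and $\Sigma_*$ is asymptotically least favourable.*

The worst population is thus the target plus one weak factor in the direction where the target is smallest. The size of that factor balances two effects. Adding $tn^{-1/2}uu'$ to $A$ raises $Q$ by about $t^2$, which makes a negative intensity less likely. It also allows any value of $Q$ below $-\Lambda_n/t$ to produce a negative variance, where

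$$
\Lambda_n=\sqrt n\,a_p(\operatorname{tr}A)^2,\qquad \min_{t>0}\Big(t^2+\frac{\Lambda_n}{t}\Big)=\Big(\frac{27}{4}\Lambda_n^2\Big)^{1/3}=h_n. \tag{3.2}
$$

The main part of the proof shows that no other population is worse.

The law of $\xi$ depends on $\gamma$ and on the eigenvectors of the target. Its lower endpoint depends on neither, which gives a distribution-free criterion.

**Theorem 3.2.** *Assume (H1)–(H3). Let $h_n\to h\in[0,\infty]$, and let $a_i\to\bar a_i$ for every fixed $i$. Put $m=\sum_i\bar a_i$ if $\sum_i\bar a_i^2=1$, and $m=\infty$ otherwise.*

(a) *If $h>m^2$ or $h=\infty$, then $\pi_n\to0$.*

(b) *If $h<m^2$, then $\liminf\pi_n>0$.*

Without a dominant eigenvalue, the answer is expressed by the standard normal distribution function $\Phi$.

**Corollary 3.1.** *Assume (H1)–(H3) and $a_1\to0$. Then*

$$
\pi_n-\Phi\Big(-\frac{1+\gamma\sum_kA_{kk}^2+h_n}{2}\Big)\longrightarrow0 .
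$$

*If $\|\Sigma_0\|=O(1)$ and $\operatorname{tr}\Sigma_0\asymp p$, then $h_n\asymp(n\lambda_{\min}(\Sigma_0))^{2/3}$. In this case $\pi_n\to0$ if and only if $n\lambda_{\min}(\Sigma_0)\to\infty$.*

**Example 3.1.** Take standard normal data and $\Sigma_0=p^{-1}\operatorname{diag}(1,\dots,1,\epsilon_n)$ with $\epsilon_n>0$ and $n\epsilon_n\to0$. All assumptions of BGP hold, and the probability of failure tends to $\Phi(-(1+c)/(2c))$. For $c=2$ this is about $0.23$. There is no conflict with the consistency of $\hat\alpha$, since the failure is caused by negative values of order $1/n$.

## 4. Targets with a factor structure

Factor targets are a natural choice in finance (see Ledoit and Wolf (2003)). Here they are nonrandom, as in BGP. For fixed $K$, we call $\Sigma_0$ a *$K$-factor target* if all but its $K$ largest eigenvalues lie in a fixed compact subset of $(0,\infty)$. Let $\tau$ be the sum of the $K$ largest eigenvalues.

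**Theorem 4.1.** *Assume (H1)–(H3), and let $\Sigma_0$ be a $K$-factor target.*

(a) *If $\limsup\tau/\tau_*<1$, then $\pi_n\to0$.*

(b) *If $\liminf\tau/\tau_*>1$, then $\liminf\pi_n>0$. If in addition $K=1$, then $\pi_n\to1$.*

(c) *If $\gamma=0$, the $K\ge2$ largest eigenvalues are equal, and $\tau_*/\tau\to r<1$, then*

$$
\pi_n\to\mathbb P\big(\chi^2_{(K-1)(K+2)/2}<K^2(1-r^2)/2\big).
$$

Since $\tau_*\asymp n^{1/6}(p+\tau)^{2/3}$, the transition takes place at $\tau\asymp p^{5/6}$. If the remaining eigenvalues equal one, it is located at

$$
\tau\sim\Big(\frac{27}{4c}\Big)^{1/6}p^{5/6},
$$

however the variance is divided among the factors.

Consider the equicorrelation matrix $R_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1'$ with fixed $\rho\in(0,1)$. It is a one-factor target above the threshold, and $u'\mathbf 1=0$. Under $\Sigma_*$, with probability tending to one, the estimated minimum variance problem $\inf\{w'\widehat\Sigma w:w'\mathbf 1=1\}$ therefore has the value $-\infty$. For these targets failure also occurs on an open set of fixed parameters.

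**Theorem 4.2.** *Assume (H1)–(H2). Let $\Sigma=R_\rho$ and $\Sigma_0=R_{\rho_0}$ with fixed $\rho,\rho_0\in(0,1)$ such that $\theta=1-c^{-1}(\rho^{-1}-\rho_0^{-1})^2>0$. The fraction of negative eigenvalues of $\widehat\Sigma$ tends in probability to*

$$
\mathrm{MP}_c\Big(\Big(\frac{1-\rho_0}{\theta\rho\rho_0(1-\rho)},\ \infty\Big)\Big).
$$

*For $\rho_0=\rho$, the probability of failure tends to one if $\rho(1+\sqrt c)>1$ and to zero if $\rho(1+\sqrt c)<1$.*

Next we compare the exponent $5/6$ with the range of Frobenius optimality. Define

$$
\operatorname{Reg}(M)=\|M-\Sigma\|_F^2-\min_{\alpha,\beta}\|\alpha S+\beta\Sigma_0-\Sigma\|_F^2 .
$$

Let $\widehat\Sigma_+$ be (2.1) with $\hat\alpha$ replaced by $\max(\hat\alpha,0)$, the positive-part device of Baranchik (1964). It is positive definite whenever it is defined. Part (a) below is close in spirit to the ratio consistency results of Bai and Saranadasa (1996).

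**Theorem 4.3.** *Assume (H1)–(H3).*

(a) *If $\operatorname{tr}\Sigma/\|\Sigma\|_F\to\infty$, then for every target $\operatorname{Reg}(\widehat\Sigma)$ and $\operatorname{Reg}(\widehat\Sigma_+)$ are $O_P(\|\Sigma\|_F^2/n)$. In particular, they are $o_P(p)$ if $\operatorname{tr}\Sigma\asymp p$ and $\|\Sigma\|=o(p)$.*

(b) *Let the data be normal and $\Sigma_0=I$. For any data-dependent intensities $\alpha_n,\beta_n$ there is a sequence $\Sigma=I+\lambda vv'$, with $v$ a unit vector and $\lambda/p\to1$, such that for large $n$*

$$
\mathbb P\big(\operatorname{Reg}(\alpha_nS+\beta_nI)\ge p^2/(25n)\big)\ge1/4 .
$$

For convergence in probability, the order $\sqrt p$ in BGP can thus be raised to $o(p)$, and no choice of intensities reaches order $p$. For a one-factor target with $p^{5/6}\ll\tau\ll p$, the OLSE under $\Sigma_*$ is asymptotically optimal and also indefinite with probability tending to one.

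## 5. Almost sure positive definiteness

Strong convergence calls for summable probabilities of failure. For normal data we obtain the following thresholds.

**Theorem 5.1.** *Assume (H1)–(H3) with normal entries.*

(a) *Let $a_1\le n^{-\delta}$ for some $\delta>0$ and all large $n$. If $h_n\to\infty$ and $h_n=O(\log n)$, then $\log\pi_n\sim-h_n^2/8$. Without these two conditions on $h_n$,*

$$
\liminf\frac{h_n^2}{\log n}>8\ \Rightarrow\ \sum_n\pi_n<\infty,\qquad
\limsup\frac{h_n^2}{\log n}<8\ \Rightarrow\ \sum_n\mathbb P_{\Sigma_*}(u'\widehat\Sigma u<0)=\infty .
$$

(b) *Let $\Sigma_0$ be a one-factor target. If $\limsup\tau/\tau_*<1$, then $\sum_n\pi_n<\infty$. If $\liminf\tau/\tau_*>1$, then under $\Sigma_*$ almost surely $u'\widehat\Sigma u<0$ for all large $n$.*

If $\sum\pi_n<\infty$, the OLSE is almost surely positive definite for large $n$ along every sequence of populations. In the divergent case of (a), it almost surely fails infinitely often, provided that the samples for different $n$ are independent. For bounded targets with trace of order $p$, the almost sure threshold is therefore $\lambda_{\min}(\Sigma_0)\asymp(\log n)^{3/4}/n$.

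## 6. Summary

An unrestricted target and an unconstrained intensity cannot both be kept in the OLSE if positive definiteness is required. We have computed the asymptotic worst-case probability of failure and located the boundary between safe and unsafe targets. For factor targets it lies at order $p^{5/6}$, strictly inside the range of Frobenius optimality. The degenerate case $\xi\equiv-h$ is left open.

The proof shows that failure has non-vanishing probability only if the target, after rescaling, is within relative Frobenius distance $O(n^{-1/2})$ of the truth. It is accurate prior information that exposes the estimator. Truncating $\hat\alpha$ at zero removes the defect and keeps the regret bound of Theorem 4.3.

## 7. Appendix

By scale equivariance we normalize $\|\Sigma\|_F=1$, except in the proof of Theorem 4.3(b). Write

$$
\Sigma=bA+n^{-1/2}B,\qquad\langle A,B\rangle=0,\qquad t=\|B\|_F .
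$$

Then $b=(1-t^2/n)^{1/2}$ and $\|\Sigma-A\|_F^2\le2t^2/n$. Constants and error terms are uniform in $\Sigma$ under the stated restrictions.

By (2.1), $nD\widehat\Sigma=QS+(\operatorname{tr}S)^2\langle S,A\rangle A$, and the right-hand side is zero if $D=0$. With $L=\|A^{-1/2}SA^{-1/2}\|$, it follows that

$$
\text{the OLSE fails}\iff -QL\ge(\operatorname{tr}S)^2\langle S,A\rangle . \tag{7.1}
$$

In particular, failure implies $Q\le0$. By Theorem 2.1(a),

$$
\frac{\operatorname{tr}S}{\operatorname{tr}\Sigma}-1,\qquad\langle S,A\rangle-b,\qquad\frac{u'Su}{u'\Sigma u}-1\qquad\text{are }O(n^{-1/2})\text{ in }L^2. \tag{7.2}
$$

The inequalities $|\operatorname{tr}B|\le t\sqrt p$ and $a_p\le\operatorname{tr}A/p$ give

$$
\operatorname{tr}\Sigma=b\operatorname{tr}A+O(t),\qquad(\operatorname{tr}A)^3\ge\Lambda_np/\sqrt n. \tag{7.3}
$$

On the space of symmetric matrices define

$$
\mathcal KM=2M+\gamma\operatorname{diag}(M),\qquad\mathcal T_\Sigma M=\Sigma^{1/2}M\Sigma^{1/2},\qquad\mathcal P_AM=M-\langle A,M\rangle A .
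$$

The operator $\mathcal K$ is the covariance operator of $xx'$. Hence $Z_j=\mathcal P_A(y_jy_j'-\Sigma)$ has covariance operator $\mathcal C=\mathcal P_A\mathcal T_\Sigma\mathcal K\mathcal T_\Sigma\mathcal P_A$, and $\|\mathcal C\|\le C\|\Sigma\|^2$. Put

$$
\mu=\operatorname{Var}(y'y)-\operatorname{Var}(y'Ay)-1 .
$$

Since $\mathbb E\|yy'-\Sigma\|_F^2=\mathbb E(y'y)^2-1$, we have $\operatorname{tr}\mathcal C=(\operatorname{tr}\Sigma)^2+\mu$.

From now on $\Gamma\sim N(0,\mathcal C)$ and $\xi(\Sigma,A)=\|\Gamma\|_F^2-(\operatorname{tr}\Sigma)^2$, so that $\xi_n=\xi(A,A)$. These definitions extend to positive semidefinite $\Sigma$ and $A$ of unit Frobenius norm. If $\Sigma=A=vv'$, then $\mathcal C=0$ and $\mu=\xi=-1$.

**Lemma 7.1.** *The Hilbert–Schmidt norm $\|\mathcal C\|_{HS}$, the number $|\mu|$ and $\|\xi(\Sigma,A)\|_{L^2}$ are bounded. For two pairs $(\Sigma,A)$ and $(\tilde\Sigma,\tilde A)$ there is a coupling such that*

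$$
\|\mathcal C-\tilde{\mathcal C}\|_{HS}+|\mu-\tilde\mu|+\|\xi-\tilde\xi\|_{L^2}\le C\big(\|\Sigma-\tilde\Sigma\|_F+\|A-\tilde A\|_F\big)^{1/2}.
$$

*Proof.* Let $\|\cdot\|_4$ be the Schatten 4-norm. The operator $\mathcal T_\Sigma$ is a restriction of $\Sigma^{1/2}\otimes\Sigma^{1/2}$, so $\|\mathcal T_\Sigma\|_4\le1$. By Theorem X.1.3 of Bhatia (1997),

$$
\|\mathcal T_\Sigma-\mathcal T_{\tilde\Sigma}\|_4\le2\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_4\le2\big\||\Sigma-\tilde\Sigma|^{1/2}\big\|_4=2\|\Sigma-\tilde\Sigma\|_F^{1/2}.
$$

Also $\|\mathcal K\|\le2+|\gamma|$ and $\|\mathcal P_A-\mathcal P_{\tilde A}\|\le2\|A-\tilde A\|_F$. Hölder's inequality gives the claims for $\mathcal C$. Those for $\mu$ follow from

$$
\mu=\langle\Sigma,\mathcal K\Sigma\rangle-\langle\mathcal T_\Sigma A,\mathcal K\mathcal T_\Sigma A\rangle-1 .
$$

Finally, realize $\xi$ as $\mu+\langle g,\mathcal Cg\rangle-\operatorname{tr}\mathcal C$, using the same standard Gaussian vector $g$ for both pairs. Then $\operatorname{Var}\xi=2\|\mathcal C\|_{HS}^2$ and $\operatorname{Var}(\xi-\tilde\xi)=2\|\mathcal C-\tilde{\mathcal C}\|_{HS}^2$. ∎

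**Lemma 7.2.** *Let $G=n^{-1/2}\sum_jZ_j$ and $V=n^{-1}\sum_{i\ne j}\langle Z_i,Z_j\rangle$. Then*

$$
Q=t^2+2\langle B,G\rangle+V+\mu+R, \tag{7.4}
$$

*where $\mathbb E\langle B,G\rangle^2=\langle B,\mathcal CB\rangle$, $\mathbb EV^2=2(1-1/n)\|\mathcal C\|_{HS}^2$ and $R=o_P(1)$. In particular, $Q=t^2+O_P(1+t)$. For normal data, $\|R\|_{L^2}=O(n^{-1/2})$.*

*If $t$ is bounded, then for every bounded $f$ with three bounded derivatives,*

$$
\mathbb Ef(Q)-\mathbb Ef\big(\|B+\Gamma\|_F^2-(\operatorname{tr}\Sigma)^2\big)\to0. \tag{7.5}
$$

*Proof.* Put $\Delta=S-\Sigma$ and $U_j=y_jy_j'-\Sigma$. Let $\hat v$ be the empirical variance, with divisor $n$, of the numbers $y_j'y_j$, and let $\hat w=n^{-1}\sum_j\langle A,U_j\rangle^2$. Direct expansion gives

$$
n\|S\|_F^2-(\operatorname{tr}S)^2=\hat v+(n-1)\big(1+2\langle\Sigma,\Delta\rangle\big)+\frac1n\sum_{i\ne j}\langle U_i,U_j\rangle,
$$

$$
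n\langle S,A\rangle^2=n-t^2+2nb\langle A,\Delta\rangle+\hat w+\frac1n\sum_{i\ne j}\langle A,U_i\rangle\langle A,U_j\rangle .
$$

Subtracting, we obtain (7.4) with

$$
R=\big(\hat v-\operatorname{Var}(y'y)\big)-\big(\hat w-\operatorname{Var}(y'Ay)\big)-2\langle\Sigma,\Delta\rangle .
$$

The centered quadratic forms in $R$ have bounded moments of order $q>2$, and of every order for normal data. This gives the bounds on $R$. The two variance formulas follow from independence.

To prove (7.5) we use Lindeberg's method for multilinear forms (see Rotar' (1979), and Wang and Xu (2022) for a related statistic). Replace the $Z_j$ one at a time by independent $N(0,\mathcal C)$ matrices $\tilde Z_j$. The quantity $2\langle B,G\rangle+V$ is affine in its $j$th argument, with coefficient

$$
M_j=2n^{-1/2}B+2n^{-1}\Big(\sum_{i<j}\tilde Z_i+\sum_{i>j}Z_i\Big)\perp A .
$$

Given the other arguments, $\langle M_j,Z_j\rangle$ and $\langle M_j,\tilde Z_j\rangle$ have the same first two moments. Their absolute moments of order $q$ are at most $C\|\mathcal T_\Sigma M_j\|_F^q$. Moreover,

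$$
\|\mathcal T_\Sigma Z_i\|_F\le x_i'\Sigma^2x_i+1+|\langle A,U_i\rangle| ,
$$

so $\|\mathcal T_\Sigma Z_i\|_F$ has a bounded $q$th moment. The same is true of its Gaussian counterpart, which has the same second moment. The Marcinkiewicz–Zygmund inequality in Hilbert space now gives $\mathbb E\|\mathcal T_\Sigma M_j\|_F^q\le Cn^{-q/2}$. The second-order Taylor remainder of $f$ at an increment $z$ is at most $C|z|^q$. The total replacement error is therefore $O(n^{1-q/2})$.

After replacement, $G$ becomes $\Gamma$, and $V$ becomes

$$
\|\Gamma\|_F^2-n^{-1}\sum_j\|\tilde Z_j\|_F^2=\|\Gamma\|_F^2-\operatorname{tr}\mathcal C+O_P(n^{-1/2}).
$$

Since $\operatorname{tr}\mathcal C-\mu=(\operatorname{tr}\Sigma)^2$, this proves (7.5). ∎

**Lemma 7.3.** *For any decomposition $B=B_0+B_1$ into nonrandom symmetric matrices,*

$$
L\le\Big(1+\frac{\|A^{-1/2}B_1A^{-1/2}\|}{\sqrt n}\Big)\|W\|+\frac{\|B_0\|_F}{\sqrt n\,a_p}\Big(\frac{\sqrt p}{n}+\sqrt{1+R_1}\Big).
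$$

*Here $R_1$ is a polynomial of degree at most four in $X$, and $R_1=o_P(1)$. For normal data, $\|R_1\|_{L^2}=O(n^{-1/2})$.*

*Proof.* We have $L=\|n^{-1}X'\Sigma^{1/2}A^{-1}\Sigma^{1/2}X\|$. The matrix $\Sigma^{1/2}A^{-1}\Sigma^{1/2}$ is orthogonally similar to

$$
A^{-1/2}\Sigma A^{-1/2}=bI+n^{-1/2}A^{-1/2}B_1A^{-1/2}+n^{-1/2}A^{-1/2}B_0A^{-1/2}.
$$

The first two summands give the first term of the bound. The third has Frobenius norm at most $\|B_0\|_F/(\sqrt n\,a_p)$.

For symmetric $F$ with $\|F\|_F=1$, we have $|\operatorname{tr}F|\le\sqrt p$ and

$$
\Big\|\frac{X'FX-(\operatorname{tr}F)I}{n}\Big\|_F^2=\frac1{n^2}\sum_i(x_i'Fx_i-\operatorname{tr}F)^2+\frac1{n^2}\sum_{i\ne j}(x_i'Fx_j)^2=:1+R_1.
$$

The first term is $O(1/n)$ in $L^1$, and in $L^2$ for normal data. The second has mean $1-1/n$. Its variance is $O(1/n)$, because $\mathbb E(x_1'Fx_2)^4\le C\,\mathbb E(x_2'F^2x_2)^2\le C$. ∎

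**Proof of Theorem 3.1.** Let $\Lambda=\lim\Lambda_n\in[0,\infty]$, which exists by (3.2).

*Upper bound.* Take any sequence of populations. We may pass to subsequences freely. If $t\to\infty$, then $\mathbb P(Q\le0)\to0$ by Lemma 7.2. Assume therefore that $t$ is bounded, so that $\|\Sigma-A\|_F\to0$.

We separate the part of $B$ that interacts with the noise from the part that can make $L$ large. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues above $p^{-1/4}$. Its rank is at most $\sqrt p$. Let $B_1$ be the orthogonal projection of $B$ onto the space

$$
\{\Pi M\Pi+z(I-\Pi)A:\ M\text{ symmetric},\ z\in\mathbb R\},
$$

which contains $A$. Then $B_0=B-B_1$ satisfies $B_0\perp A$ and $\Pi B_0\Pi=0$. We may assume that $\|B_0\|_F\to t_0$.

The coefficient $z$ of $B_1$ satisfies $|z|\le t/(a_p\sqrt{p-\sqrt p})$. Since $a_p\le p^{-1/2}$,

$$
\|A^{-1/2}B_1A^{-1/2}\|\le\max(tp^{1/4},|z|)=o(1/a_p).
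$$

Lemma 7.3 and Theorem 2.1(b) give

$$
L\le O_P(1)+\frac{t_0+o_P(1)}{\sqrt n\,a_p}. \tag{7.6}
$$

In an eigenbasis of $A$, we have $\|\mathcal T_AB_0\|_F^2=\sum_{i,j}a_ia_j(B_0)_{ij}^2\le p^{-1/4}t^2$. Together with Lemma 7.1, this shows that $\langle B_0,\mathcal CB_0\rangle\to0$. Hence

$$
\|B+\Gamma\|_F^2=t_0^2+\|B_1+\Gamma\|_F^2+o_P(1).
$$

Lemma 7.1 also gives $\xi(\Sigma,A)\to\xi$ in distribution. From (7.5) and Anderson's inequality we conclude that

$$
\limsup\mathbb P(Q\le z)\le\mathbb P(t_0^2+\xi\le z)\qquad\text{for every }z\in\mathbb R. \tag{7.7}
$$

If $h=0$, the choice $z=0$ proves the upper bound. If $h>0$, then (7.2) and (7.3) give $\operatorname{tr}A\to\infty$ and $(\operatorname{tr}S)^2\langle S,A\rangle=(\operatorname{tr}A)^2(1+o_P(1))$. By (7.1) and (7.6), failure then implies

$$
-Q\,\big(t_0/\Lambda+o_P(1)\big)\ge1+o_P(1).
$$

The sequence $Q$ is tight, so this event has vanishing probability if $t_0=0$ or $\Lambda=\infty$. Otherwise (7.7) and (3.2) bound its upper limiting probability by

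$$
\mathbb P(\xi\le-t_0^2-\Lambda/t_0)\le\mathbb P(\xi\le-h).
$$

*Lower bound.* We may assume that $h<\infty$. For later use, let $\Sigma$ be proportional to $A+s_nn^{-1/2}uu'$ with any $s_n>0$ of order $O(\sqrt{\log n})$. Then $B=(1+o(1))s_n(uu'-a_pA)$, so

$$
t=(1+o(1))s_n,\qquad\|\mathcal T_\Sigma B\|_F\le Cs_n(u'\Sigma u+a_p)\to0 .
$$

Also $u'\Sigma u\ge(1+o(1))s_n/\sqrt n$ and $\operatorname{tr}\Sigma\sim\operatorname{tr}A$. By (2.1) and (7.2),

$$
u'\widehat\Sigma u<0\ \text{ whenever }\ Q<-\omega_n,\qquad\omega_n=\frac{(\operatorname{tr}S)^2\langle S,A\rangle a_p}{u'Su}\le(1+o_P(1))\frac{\Lambda_n}{s_n}. \tag{7.8}
$$

If $s_n\to s<\infty$, Lemmas 7.1 and 7.2 show that $Q\to s^2+\xi$ in distribution. The matrix $\Sigma_*$ corresponds to $s_n^2=h_n/3$, for which $\Lambda_n/s_n=2h_n/3$. This proves the first inequality in (3.1).

*The law of $\xi$.* Take $\Sigma=A$, and let $\nu_{n,1}\ge\nu_{n,2}\ge\cdots\ge0$ be the eigenvalues of $\mathcal C$, padded with zeros. In law, $\xi_n=\mu+\sum_k\nu_{n,k}(g_k^2-1)$ with independent standard normal $g_k$.

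Along a subsequence, $\mu\to\bar\mu$, each $\nu_{n,k}\to\nu_k$, and $\sum_k\nu_{n,k}^2$ converges. Split the sum at a slowly increasing index and apply Lyapunov's theorem to the tail, using $\nu_{n,k}\le Ck^{-1/2}$. This gives

$$
\xi\overset d=\bar\mu+\sigma g_0+\sum_{k\ge1}\nu_k(g_k^2-1),\qquad\sigma^2=2\lim_{k\to\infty}\lim_n\sum_{j>k}\nu_{n,j}^2. \tag{7.9}
$$

Such a variable has no atoms unless $\sigma$ and all $\nu_k$ vanish. ∎

**Proof of Theorem 3.2.** By (3.1), it suffices to show that every subsequential limit $\xi$ has essential infimum $-m^2$. The essential infimum in (7.9) is $-\infty$ if $\sigma>0$, and $\bar\mu-\sum_k\nu_k$ otherwise. Indeed, finitely many $g_k$ are close to zero with positive probability, and the independent tail is small in $L^2$.

Take $\Sigma=A$. Let $w_k$ be the columns of $A^{1/2}$. For an index set $J$ put $\mathcal D_JM=\sum_{k\in J}\langle w_kw_k',M\rangle w_kw_k'$. Then

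$$
\mathcal T_A\mathcal K\mathcal T_A=2\mathcal T_A^2+\gamma\mathcal D_{\{1,\dots,p\}},\qquad\|\mathcal D_J\|_{HS}^2=\sum_{k,l\in J}A_{kl}^4\le\max_{k\in J}A_{kk}^2 . \tag{7.10}
$$

The eigenvalues of $2\mathcal T_A^2$ are $2a_ia_j$ for $i\le j$. The operator $\mathcal C$ differs from $\mathcal T_A\mathcal K\mathcal T_A$ by an operator of rank at most two.

*Case $s:=\sum_i\bar a_i^2<1$.* Fix $\epsilon>0$. At most $\epsilon^{-2}$ diagonal entries of $A$ exceed $\epsilon$. By (7.10), $\mathcal C-2\mathcal T_A^2$ is therefore the sum of an operator of rank at most $2+\epsilon^{-2}$ and an operator of Hilbert–Schmidt norm at most $|\gamma|\epsilon$.

The $k$ largest eigenvalues of $2\mathcal T_A^2$ can be chosen with $i,j\le k$. Its squared Hilbert–Schmidt distance from the operators of rank at most $k$ is thus at least $2\big(1-(\sum_{i\le k}a_i^2)^2\big)$. For $\mathcal C$ this squared distance equals $\sum_{j>k}\nu_{n,j}^2$. Letting $n\to\infty$, then $k\to\infty$, and then $\epsilon\to0$, we obtain $\sigma^2\ge4(1-s^2)>0$. The essential infimum is $-\infty$, as required.

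*Case $s=1$.* Let $\Pi_k$ project onto the first $k$ eigenvectors of $A$. Put $A_k=\Pi_kA$ and $\tilde A_k=A_k/\|A_k\|_F$. Then $\lim_k\lim_n\|A-\tilde A_k\|_F=0$. Since $\xi(\tilde A_k,\tilde A_k)\ge-(\operatorname{tr}\tilde A_k)^2$, Lemma 7.1 gives $\xi\ge-m^2$ almost surely.

For the converse, the trace of a compression of $\mathcal C$ to a space of dimension at most $k^2$ is bounded by the sum of its $k^2$ largest eigenvalues. Therefore

$$
\begin{aligned}
\sum_{j\le k^2}\nu_{n,j}&\ge\mathbb E\|\Pi_kZ_1\Pi_k\|_F^2\\
&=\operatorname{Var}(x'A_kx)+(\operatorname{tr}A_k)^2-\|A_k\|_F^2-2\operatorname{Cov}(y'Ay,y'A_ky)+\|A_k\|_F^2\operatorname{Var}(y'Ay)\\
&=\mu+(\operatorname{tr}A_k)^2+O(\|A-A_k\|_F).
\end{aligned}
$$

Letting $n\to\infty$ and then $k\to\infty$ gives $\bar\mu-\sum_j\nu_j\le-m^2$. ∎

**Proof of Corollary 3.1 and Example 3.1.** Let $\Sigma=A$ and $a_1\to0$. Then $\|\mathcal T_A\mathcal K\mathcal T_A\|\le Ca_1^2\to0$, and (7.10) gives

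$$
\|\mathcal C\|_{HS}^2=4\sum_{i\le j}a_i^2a_j^2+o(1)\to2,\qquad\mu=1+\gamma\sum_kA_{kk}^2+o(1). \tag{7.11}
$$

By (7.9), $\xi_n-\mu\to N(0,4)$. The corollary follows from Theorem 3.1, applied along subsequences.

In the example, $I$ is proportional to $A+s_nn^{-1/2}uu'$ with $s_n^2\to1/c$, and $\Lambda_n\to0$. Thus $Q\to N(1+1/c,4)$. By (7.1) and (7.8), the probability of failure has the same limit as $\mathbb P(Q<0)$. ∎

**Proof of Theorem 4.1.** We argue along subsequences. If $\tau=O(\sqrt p)$, then $\tau/\tau_*\to0$ and $h_n\to\infty$, so $\pi_n\to0$. If $\tau/\sqrt p\to\infty$, then $\sum_{i\le K}\bar a_i^2=1$ and

$$
m=\lim\frac{\tau}{\|\Sigma_0\|_F}\in[1,\sqrt K],\qquad h=m^2\lim\frac{\tau_*^2}{\tau^2}.
$$

Theorem 3.2 gives (a) and the first claim of (b). By Lemma 7.1, $A$ may be replaced by $\tilde A_K$ when computing $\xi$. For $K=1$ this gives $\xi\equiv-1$, and Theorem 3.1 completes (b).

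In (c), $\tilde A_K=K^{-1/2}\Pi_K$. The corresponding $\mathcal C$ is $2/K$ times a projection of rank $K(K+1)/2-1$. Hence $\xi=(2/K)\chi^2_{(K-1)(K+2)/2}-K$ and $h=Kr^2$. ∎

**Proof of Theorem 4.2.** Let $v=\mathbf 1/\sqrt p$. Both matrices lie in the plane spanned by $vv'$ and $I-vv'$. The angle between $R_\rho$ and $vv'$ is $(\rho^{-1}-1+o(1))/\sqrt p$. Since $t/\sqrt n$ is the sine of the angle between $\Sigma$ and $A$, we get $t^2\to1-\theta$.

The normalized matrices $\Sigma$ and $A$ both approach $vv'$. Lemmas 7.1 and 7.2 therefore give $Q\to-\theta$ in probability. Moreover, $(\operatorname{tr}S)^2\to\rho^{-2}$, $\langle S,A\rangle\to1$ and $nD\to\rho^{-2}-\theta>0$.

By Sylvester's law of inertia, the number of negative eigenvalues of $\widehat\Sigma$ is the number of eigenvalues of $A^{-1/2}SA^{-1/2}$ above $(\theta\rho^2)^{-1}+o_P(1)$. The latter matrix differs from $\kappa_nW$ by a matrix of rank at most two, where

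$$
\kappa_n\to\frac{(1-\rho)\rho_0}{(1-\rho_0)\rho}.
$$

For $\rho=\rho_0$ it equals $W$. Both assertions follow from Theorem 2.1(b). ∎

**Proof of Theorem 4.3.** For a matrix in the span of $S$ and $A$, the regret is its squared distance from the projection of $\Sigma$ onto that span.

(a) Since $\sqrt n\,\mathcal P_AS=B+G$, the projection is $bA+(nD)^{-1}(t^2+\langle B,G\rangle)\mathcal P_AS$. Consequently,

$$
n\operatorname{Reg}(\widehat\Sigma)=n\big(\langle S,A\rangle-b\big)^2+\frac{\big(Q-t^2-\langle B,G\rangle\big)^2}{nD}.
$$

The first term is $O_P(1)$ by (7.2). By Lemma 7.2, the numerator of the second is $O_P(1+t^2)$. Since $\operatorname{tr}\Sigma\to\infty$,

$$
nD=Q+(\operatorname{tr}S)^2=\big(t^2+(\operatorname{tr}\Sigma)^2\big)(1+o_P(1)).
$$

Thus $n\operatorname{Reg}(\widehat\Sigma)=O_P(1)$. For $\widehat\Sigma_+$, replace $Q$ in the numerator by $\max(Q,0)$, which is at least as close to $t^2$. The last assertion follows from $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

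(b) Consider $\lambda=p$ and $\lambda=p(1+n^{-1/2})$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$.

The projections of the two covariance matrices are at distance at least

$$
\frac p{\sqrt n}\,\frac{v'Sv}{\|S\|_F}\ge\frac p{\sqrt n}\,\frac{v'Sv}{\operatorname{tr}S}=\frac p{\sqrt n}\Big(\frac12+o_P(1)\Big).
$$

With probability tending to one, the estimator is therefore at distance at least $p/(5\sqrt n)$ from one of them. The two probabilities in question have sum at least $1-8^{-1/2}-o(1)>1/2$. ∎

**Proof of Theorem 5.1.** Fix $0<\eta\le1/40$. Call an event *negligible* if its probability is at most $\exp(-n^{\eta/3})$ for large $n$, uniformly in $\Sigma$. By Theorem 2.1(d), outside a negligible event, each of finitely many polynomials of degree at most four is bounded by $n^\eta$ times its $L^2$ norm. In particular, the $o_P(1)$ in (7.8) is then a deterministic $o(1)$.

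Put $\zeta=Q-t^2$. We first show that, if $\liminf h_n>0$, then outside a negligible event

$$
\text{failure}\ \Longrightarrow\ t\le Cn^\eta,\quad|\zeta|\le Cn^{2\eta},\quad\zeta\le-(1-o(1))h_n. \tag{7.12}
$$

By Lemma 7.2, $|\zeta|\le Cn^\eta(1+t)$. Hence $Q\le0$ forces the first two bounds and $|Q|\le Cn^{2\eta}$. By (7.3), $\operatorname{tr}A$ is at least of order $n^{1/6}$, so the right-hand side of (7.1) is $(1+o(1))(\operatorname{tr}A)^2$. Lemma 7.3 with $B_1=0$ gives

$$
L\le C+(1+o(1))\,t/(\sqrt n\,a_p).
$$

Since $|Q|=o((\operatorname{tr}A)^2)$, failure implies $-Qt\ge(1-o(1))\Lambda_n$. Now (3.2) yields (7.12).

(a) We may assume that $\delta\le1/4$, and we take $\eta=\delta/10$. If $t\le Cn^\eta$, then $\|\Sigma\|\le Cn^{-\delta}$ and $\|\mathcal C\|\le Cn^{-2\delta}$. By (7.4), $\zeta=V+O(1)$ outside a negligible event.

The variable $V$ is a sum of products of independent elements of the second Wiener chaos, so it lies in the fourth. Its variance tends to $4$ by (7.11) and Lemma 7.1.

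Expand $\mathbb EV^4$ over multigraphs with four edges on the observation indices. A term vanishes if some vertex has degree one. Graphs on at most three vertices contribute $O(1/n)$, because $\mathbb E\langle Z_1,Z_2\rangle^4$ is bounded by Theorem 2.1(d). The remaining graphs are pairs of disjoint double edges and four-cycles. Therefore

$$
\mathbb EV^4-3(\mathbb EV^2)^2=O(\operatorname{tr}\mathcal C^4+1/n)=O(n^{-4\delta}).
$$

By Theorem 2.1(e), along any such sequence of populations,

$$
\log\mathbb P(V\le-z_n)\sim-z_n^2/8\qquad\text{if }z_n\to\infty,\ z_n=O(\log n). \tag{7.13}
$$

Let $h_n\to\infty$ with $h_n=O(\log n)$. Then (7.12) and (7.13) give $\log\pi_n\le-(1-o(1))h_n^2/8$. Under $\Sigma_*$, (7.8) shows that, for any fixed $\epsilon>0$, the inequality $V\le-(1+\epsilon)h_n$ implies $u'\widehat\Sigma u<0$ outside a negligible event. This gives the matching lower bound.

For summability, use (7.12) and (7.13) with $h_n$ replaced by $\min(h_n,\log n)$. For divergence, note that every subsequence has a further one on which $h_n$ is bounded or tends to infinity. Theorem 3.1 with (7.11) in the first case, and the lower bound just proved in the second, give $\mathbb P_{\Sigma_*}(u'\widehat\Sigma u<0)\ge1/n$ eventually.

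(b) Take $\eta=1/40$. Along indices with $\tau\le p^{3/4}$, the quantity $h_n$ is at least of order $p^{1/6}$. Failure is then negligible by (7.12).

Along the remaining indices, $h_n\sim\tau_*^2/\tau^2$ and $\|A-vv'\|_F\le Cp^{-1/4}$, where $v$ is the leading eigenvector. For $t\le Cn^\eta$, Lemma 7.1 gives $\|\mathcal C\|_{HS}+|\mu+1|\le Cp^{-1/8}$. By (7.4),

$$
\|\zeta+1\|_{L^2}\le Cn^{\eta-1/16}.
$$

Since $2\eta<1/16$, we have $\zeta=-1+o(1)$ outside a negligible event.

If $\limsup\tau/\tau_*<1$, then $\liminf h_n>1$, and (7.12) shows that failure is negligible. If $\liminf\tau/\tau_*>1$, then eventually $\tau>p^{3/4}$, and $\limsup h_n<1$. Under $\Sigma_*$ we then have

$$
Q=h_n/3-1+o(1)<-\omega_n
$$

outside a negligible event. The assertion follows from (7.8) and the Borel–Cantelli lemma. ∎
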